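# How Much Is One More Quantization Cell Worth? A Short Proof of the Huleihel–Ordentlich Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—A uniformly random vector $X^n\in\{0,1\}^n$ is sent over a binary symmetric channel with crossover probability $\alpha$, and $Y^n$ is received. Huleihel and Ordentlich proved that every $(n-1)$-bit quantizer $f$ satisfies $I(f(X^n);Y^n)\le(n-1)(1-h(\alpha))$. We give a short proof that uses only the chain rule and concavity. Splitting a quantization cell in two along a coordinate gains at least $2^{1-n}(1-h(\alpha))$ bits, and it takes at least $2^{n-1}$ splits to reveal all of $X^n$. With the input still uniform, the argument applies to every binary-input memoryless channel, and gives the exact optimum for any number of cells between $2^{n-1}$ and $2^n$.**

## I. Introduction

Let $X^n=(X_1,\ldots,X_n)$ consist of $n\geq 1$ independent fair bits. Send them over a binary symmetric channel (BSC), which flips each bit independently with probability $\alpha\in[0,1/2]$, and denote the received vector by $Y^n$. Each coordinate of $X^n$ carries $1-h(\alpha)$ bits of information about $Y^n$, where $h$ is the binary entropy function. Can a $k$-bit function of $X^n$ carry more information than $k$ coordinates do?

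Courtade and Kumar [1] conjectured that for $k=1$ it cannot. Samorodnitsky [2] confirmed this for high noise, and proofs of the full conjecture were announced in 2026 [3]–[7]. We use none of these results. Our subject is the opposite end of the range, $k=n-1$, which was settled by Huleihel and Ordentlich.

**Theorem 1** ([8])**.** *Let $X^n$ be uniform on $\{0,1\}^n$, and let $Y^n$ be the corresponding output of a BSC with crossover probability $\alpha\in[0,1/2]$. Every $f:\{0,1\}^n\to\{0,1\}^{n-1}$ satisfies*

$$I(f(X^n);Y^n)\le (n-1)\,(1-h(\alpha)). \tag{1}$$

*Equality holds for the projection $f(x^n)=(x_1,\ldots,x_{n-1})$.*

The proof in [8], which is the only earlier one we know of, studies the least output entropy of an input that is uniform on a set of size $m$. It reduces to monotone sets by shifting, solves the cases $m\le4$ one by one, and handles larger sets by monotonicity in $m$. The remaining scalar inequality is checked by differentiation.

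The contribution of this paper is a proof that needs none of these steps. We refine $f$ one cell at a time until it becomes one-to-one, and bound the information gained in every step by the same constant. No extremal set has to be identified, because the size of the cell cancels from the bound.

The analogue of (1) for general $k$ is false. Chandar and Tchamkerten [9] obtained a counterexample with $(n,k)=(15,11)$ from the Hamming code. Mahdavifar and Beirami [5, Proposition 12] gave counterexamples at high noise with $k=n-4$, for every $n\ge12$.

The channel, on the other hand, plays almost no role in our argument. It enters only through the following quantity.

**Definition 1 (Symmetric capacity).** The *symmetric capacity* $C$ of a binary-input memoryless channel is the mutual information between a fair input bit and the resulting output.

For the BSC, $C=1-h(\alpha)$. Sections II and III are written for an arbitrary binary-input memoryless channel, so the proof has the following consequence.

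**Corollary 1.** *Let $X^n$ be uniform on $\{0,1\}^n$, and let $Y^n$ be the corresponding output of a binary-input memoryless channel with symmetric capacity $C$. For every integer $M$ with $2^{n-1}\le M\le 2^n$,*

$$\max_{f:\{0,1\}^n\to\{1,\ldots,M\}} I(f(X^n);Y^n)=\left(n-2+\frac{M}{2^{n-1}}\right)C .$$

For output-symmetric channels and $M=2^{n-1}$, this is [8, Corollary 1], which is credited there to Polyanskiy and derived by comparison with the BSC.

**Proof of Corollary 1.** The upper bound follows from inequality (3) of Section II. To attain it, fix a set $A\subseteq\{0,1\}^{n-1}$ of size $M-2^{n-1}$. Let $f$ always report $x^{n-1}=(x_1,\ldots,x_{n-1})$, and let it also report $x_n$ when $x^{n-1}\in A$. This function takes $M$ values. Since the pairs $(X_i,Y_i)$ are independent,

$$
\begin{aligned}
I(f(X^n);Y^n)&=I(X^{n-1};Y^n)+I(f(X^n);Y^n\mid X^{n-1})\\
&=(n-1)C+\frac{|A|}{2^{n-1}}\,C,
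\end{aligned}
$$

which is the claimed value. ∎

## II. Proof of Theorem 1

Let $X^n$ be uniform, and let $Y^n$ be the output of a binary-input memoryless channel with symmetric capacity $C$. The pairs $(X_i,Y_i)$ are independent, so

$$I(X^n;Y^n)=nC,\qquad I(X^{n-1};Y^n)=(n-1)C. \tag{2}$$

The second identity is the equality statement of the theorem. For the upper bound we use the following operation.

**Definition 2 (Splitting).** The *cells* of a function $f$ on $\{0,1\}^n$ are its nonempty level sets. Let $S$ be a cell on which some coordinate $x_i$ is not constant. *Splitting* $S$ along $i$ produces a function whose cells are those of $f$, except that $S$ is replaced by the two sets

$$\{x^n\in S: x_i=0\}\quad\text{and}\quad\{x^n\in S: x_i=1\}.$$

The next lemma is proved in Section III.

**Lemma 1 (Gain of a split).** *If $g$ is obtained from $f$ by one split, then*

$$I(g(X^n);Y^n)-I(f(X^n);Y^n)\ge 2^{1-n}C .$$

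Suppose that $f$ has at most $M$ cells. Two distinct vectors differ in some coordinate, so every cell with more than one element can be split. We may therefore keep splitting until all cells are singletons. Each split adds exactly one cell, so this takes at least $2^n-M$ splits. The final function is one-to-one, and by (2) its mutual information with $Y^n$ is $nC$. Summing Lemma 1 over the splits gives

$$I(f(X^n);Y^n)\le nC-(2^n-M)\,2^{1-n}C. \tag{3}$$

For $M=2^{n-1}$ the right-hand side is $(n-1)C$. For the BSC, this is (1). ∎

## III. Properties of a Single Split

It remains to prove Lemma 1. We need one standard fact about a single use of the channel. Let $\phi(p)$ be the mutual information between a $\mathrm{Bernoulli}(p)$ input and the resulting output. For the BSC, $\phi(p)=h(\alpha+(1-2\alpha)p)-h(\alpha)$.

**Proposition 1.** *For all $p\in[0,1]$, we have $\phi(p)\ge 2\min\{p,1-p\}\,C$.*

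**Proof.** For a fixed channel, mutual information is concave in the input distribution [10, Theorem 2.7.4]. For the BSC this is just the concavity of $h$. Hence $\phi$ lies above its chords on $[0,1/2]$ and $[1/2,1]$. The claim follows from $\phi(0)=\phi(1)=0$ and $\phi(1/2)=C$. ∎

**Proof of Lemma 1.** Suppose that the cell $S$ is split along coordinate $i$, and put $p\triangleq\Pr(X_i=1\mid X^n\in S)$. Both parts of $S$ are nonempty, so $\min\{p,1-p\}\ge 1/|S|$. We then have

$$
\begin{align}
I(g(X^n);Y^n)-I(f(X^n);Y^n)
&=I(g(X^n);Y^n\mid f(X^n)) \tag{4}\\
&=\frac{|S|}{2^n}\,I(X_i;Y^n\mid X^n\in S) \tag{5}\\
&\ge\frac{|S|}{2^n}\,I(X_i;Y_i\mid X^n\in S) \tag{6}\\
&=\frac{|S|}{2^n}\,\phi(p) \tag{7}\\
&\ge\frac{|S|}{2^n}\cdot\frac{2C}{|S|}=2^{1-n}C. \tag{8}
\end{align}
$$

Here (4) is the chain rule, since $g$ determines $f$. Equality (5) holds because $g$ is constant on every other cell of $f$, while on $S$ it is a relabeling of $x_i$. In (6) we discard all outputs except $Y_i$. For (7), the law of $Y_i$ given $X^n$ depends only on $X_i$, so conditioning on $X^n\in S$ leaves the channel from $X_i$ to $Y_i$ unchanged. Finally, (8) is Proposition 1. ∎

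**Remark 1 (Relation to the original proof).** A cell of size $m$ is broken into singletons by $m-1$ splits, so we charge it a total of $(m-1)2^{1-n}C$. After rearrangement, this is the same charge as in [8, Lemma 1], and what is new is the way it is obtained. Conditioning on an input coordinate also appears in [8], in the estimates for two particular sets of sizes three and four. The scalar inequality proved there by differentiation is Proposition 1 for the BSC at $p=1/3$.

**Remark 2 (Related ideas).** Cutting a subset of the cube along a coordinate, and accounting for the smaller part, is familiar from inductive proofs of the edge-isoperimetric inequality; see, e.g., [11]. Tracking mutual information as the number of cells changes by one is familiar from greedy merging for channel degradation [12], [13]. Those works bound the loss of a well-chosen merge from above, whereas Lemma 1 bounds the gain of a coordinate split from below.

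## References

[1] T. A. Courtade and G. R. Kumar, "Which Boolean functions maximize mutual information on noisy inputs?" *IEEE Trans. Inf. Theory*, vol. 60, no. 8, pp. 4515–4525, 2014.

[2] A. Samorodnitsky, "On the entropy of a noisy function," *IEEE Trans. Inf. Theory*, vol. 62, no. 10, pp. 5446–5464, 2016.

[3] Z. Chen, A. Gohari, A. Javanmard, H. Lin, V. Mirrokni, C. Nair, and D. P. Woodruff, "A proof of the most informative Boolean function conjecture," arXiv:2609.24931, 2026.

[4] V. K. Ky and T. Tran, "Dictators are most informative," arXiv:2609.24184, 2026.

[5] H. Mahdavifar and A. Beirami, "The most informative bit and beyond: A proof of the Courtade–Kumar conjecture and multibit extensions," arXiv:2609.26444, 2026.

[6] D. Kramer and M. Saglam, "On the most informative Boolean function under noise," arXiv:2611.05430, 2026.

[7] OpenAI, "Sharp binary-information contraction on the discrete cube" and "Hellinger contraction with arbitrary Boolean output bias," preprints, github.com/openai/math, 2026.

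[8] W. Huleihel and O. Ordentlich, "How to quantize $n$ outputs of a binary symmetric channel to $n-1$ bits?" in *Proc. IEEE Int. Symp. Inf. Theory (ISIT)*, 2017, pp. 91–95; arXiv:1701.03119.

[9] V. Chandar and A. Tchamkerten, "Most informative quantization functions," in *Proc. ITA Workshop*, San Diego, CA, 2014.

[10] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[11] S. Hart, "A note on the edges of the $n$-cube," *Discrete Math.*, vol. 14, no. 2, pp. 157–163, 1976.

[12] I. Tal and A. Vardy, "How to construct polar codes," *IEEE Trans. Inf. Theory*, vol. 59, no. 10, pp. 6562–6582, 2013.

[13] A. Kartowsky and I. Tal, "Greedy-merge degrading has optimal power-law," arXiv:1701.02119, 2017.
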